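# On the Consistency of Causal Ordering with Kernel Stein Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCORE algorithm orders the variables of a nonlinear additive noise model by repeatedly removing the one whose second log-density derivative has the smallest variance. The derivatives are supplied by kernel Stein estimators, and the consistency of the resulting procedure has remained open. We prove that it is inconsistent. On a three-variable chain with mechanisms $\sin$ and $\tanh$, SCORE with the median bandwidth and any fixed ridge declares the root to be a leaf, with probability tending to one. We also determine how to repair it. If the variance is replaced by the $q$-th absolute central moment, $0<q\le2$, the algorithm is consistent over the whole model class if and only if $q\le1$. The reason is that Stein estimators converge in empirical $L^2$ under moment conditions alone, yet can diverge in every empirical $L^r$ with $r>2$.

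## 1. Introduction

Additive noise models are a standard setting in which causal directions can be identified from observational data (Hoyer et al., 2008; Peters et al., 2014). The main step in learning such a model is to find a causal order, since the remaining work is variable selection.

Rolland et al. (2022) showed that, under Gaussian noise, this step needs no combinatorial search: variable $j$ is a leaf exactly when $\partial_j^2\log p$ is constant. Their algorithm, SCORE, estimates this function at the sample points and removes the variable with the smallest empirical variance. The estimate combines the Stein gradient estimator of Li & Turner (2018) with a second-order analogue. These estimators have since been used for non-Gaussian noise (Montagna et al., 2023a), mechanism shifts (Chen et al., 2023), hidden variables (Montagna et al., 2024) and causal representation learning (Welch et al., 2024).

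The population criterion is correct, but to our knowledge the algorithm has been neither proved nor disproved to be consistent. Known rates for the kernel estimators do not decide the matter. They assume that the target lies in the kernel's Hilbert space, which fails for the score of a leaf. They also require a growing ridge, whereas a small constant is customary.

In this paper we settle the question. Our contributions are as follows.

- **SCORE is inconsistent.** On one explicit real-analytic model, its error probability tends to one for every ridge $\eta_n$ with $\inf_n\eta_n>0$ and $\eta_n=o(n)$. The bandwidth may be fixed or chosen by the median heuristic.
- **The divergence is typical.** For bounded regular mechanisms, standard noise and fixed tuning, the statistic of a leaf should tend to zero. It is not even bounded in probability unless the leaf's mechanism is an entire function.
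- **Both Stein estimators are consistent in mean square.** Only square integrability of their targets is needed, and the ridge may be constant.
- **The repair has a sharp threshold.** The mean absolute deviation gives a consistent algorithm at no extra cost, and no central moment of order $q\in(1,2]$ does.

**Notation.** The sample $X^1,\dots,X^n$ is i.i.d. from a density $p$ on $\mathbb R^d$, with $d$ fixed. We write $P$ and $P_n$ for population and sample means, $\|f\|_{n,r}=(P_n|f|^r)^{1/r}$ and $\|f\|_n=\|f\|_{n,2}$. We put $s_j=\partial_j\log p$ and $J_j=\partial_j^2\log p$. The standard Gaussian density is $\gamma$, and $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$. "W.h.p." means with probability tending to one. An *exponential polynomial* is a real-valued finite linear combination of functions $x^\alpha e^{\omega\cdot x}$ with $\omega\in\mathbb C^d$. Positive constants $c,C$ may change from line to line.

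## 2. Background

We first recall the model and the leaf criterion, and then review what is known about the estimators.

### 2.1. Additive Noise Models

Let $\mathcal M$ be the class of models
$$X_i=F_i(X_{\mathrm{pa}(i)})+N_i,\qquad i=1,\dots,d,$$
over a directed acyclic graph, with independent noises $N_i\sim\mathcal N(0,\sigma_i^2)$, $\sigma_i>0$, and $C^2$ mechanisms $F_i$. For every edge $j\to i$ we require
$$\partial_j^2F_i\not\equiv0,\qquad \mathbb E(\partial_jF_i)^4+\mathbb E(\partial_j^2F_i)^2<\infty .$$
Differentiating the factorized density gives
$$s_j=-\frac{N_j}{\sigma_j^2}+\sum_{i:\,j\to i}\frac{N_i\,\partial_jF_i}{\sigma_i^2},\qquad
J_j=-\frac1{\sigma_j^2}+\sum_{i:\,j\to i}\frac{N_i\,\partial_j^2F_i-(\partial_jF_i)^2}{\sigma_i^2}.$$
Hence $s_j\in L^4(p)$ and $J_j\in L^2(p)$.

**Lemma 2.1** (Rolland et al., 2022). *In a model from $\mathcal M$, $J_j(X)$ is almost surely constant if and only if $j$ is a leaf.*

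Indeed, the sum is empty for a leaf. Otherwise, let $i$ be the last child of $j$ in a causal order. Given the noises preceding $i$, the variance of $J_j$ is $(\partial_j^2F_i)^2/\sigma_i^2$, which is positive with positive probability.

### 2.2. Related Work

**Guarantees for causal ordering.** Consistency is known for regression-based methods under their own assumptions (Peters et al., 2014; Bühlmann et al., 2014). Zhu et al. (2023) bound the error of score-based ordering when the score is fitted by a neural network. For the kernel version, Chen et al. (2023, Remark 3) discuss consistency and examine it empirically. Montagna et al. (2023b) describe how first-order errors enter the second-order estimate.

**Kernel estimators of density derivatives.** Sriperumbudur et al. (2017) analyze regularized score matching, including misspecified cases. Sasaki et al. (2018) estimate the ratios $\partial^\alpha p/p$ in a reproducing kernel Hilbert space (RKHS). Zhou et al. (2020) identify the first-order Stein estimator with a Tikhonov-regularized regression and obtain rates under a source condition. We use their identification in Lemma 3.2. All of these analyses let the ridge, in our normalization, tend to infinity.

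**Hermite expansions.** Pollard (1948) showed that Hermite polynomial expansions can fail to converge in $L^r(\gamma)$ for $r\ne2$. Smale & Zhou (2003) showed that a fixed Gaussian kernel approximates rough functions very slowly. These are the classical relatives of our divergence result. Our setting differs in that the target is a given score, the design is non-Gaussian, the bandwidth is random, and the norm sees only the sample. The propagation of smallness in Lemma B.2 is the device behind Ostrowski's theorems on overconvergent power series.

## 3. Ordering with Stein Estimators

### 3.1. A Family of Algorithms

Let $k(x,y)=\tau\exp(-|x-y|^2/(2h^2))$, with Gram matrix $K$. Fix a coordinate $j$. For $m=1,2$, the Stein estimator of $g_m=\partial_j^mp/p$ at the sample points is the vector
$$\hat g_m=(K+\eta_nI)^{-1}b_m,\qquad (b_m)_i=\sum_{l=1}^n\Big(-\frac{\partial}{\partial y_j}\Big)^mk(X^i,y)\Big|_{y=X^l}. \tag{1}$$
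Since $J_j=g_2-g_1^2$, one sets $\hat J_j=\hat g_2-\hat g_1^2$. For $0<q\le2$, define
$$V_j=P_n\big|\hat J_j-P_n\hat J_j\big|^q .$$
The algorithm $\mathrm{SCORE}_q$ places a minimizer of $V_j$ last, deletes that coordinate, and repeats. The ordering algorithm of Rolland et al. (2022) is $\mathrm{SCORE}_2$.

We assume the following throughout, for every set of remaining coordinates.

**Assumption 3.1.** The ridge is deterministic, $\eta_n\ge\eta_0>0$, and $\lambda:=\eta_n/n\to0$. The pair $(\tau,h)$ may depend on the data, and w.h.p. it lies in a fixed compact set $\mathcal K\subset(0,\infty)^2$.

Any constant ridge qualifies. So does the median pairwise distance as bandwidth, by the law of large numbers for U-statistics, with either $\tau=1$ or $\tau=1/h$.

### 3.2. The Estimating Equation

Let $H$ be the RKHS of $k$, and let $D=(-\partial_j)^m$.

**Lemma 3.2.** *The vector in (1) consists of the sample values of the unique $\hat g_m\in H$ satisfying*
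$$P_n(\hat g_mv)+\lambda\langle\hat g_m,v\rangle_H=P_n(Dv)\qquad\text{for all }v\in H .$$

*Proof.* The left side is an inner product equivalent to that of $H$, and the right side is a bounded functional. So there is a unique solution. Taking $v=k(X^i,\cdot)$ and multiplying by $n$ gives (1). ∎

With $R_n(v)=P_n(Dv-g_mv)$, the equation becomes
$$P_n\big((\hat g_m-g_m)v\big)+\lambda\langle\hat g_m,v\rangle_H=R_n(v). \tag{2}$$

### 3.3. An Example

**Example 3.3.** With independent standard normal noises, let
$$X_1=N_1,\qquad X_2=\sin X_1+N_2,\qquad X_3=\tanh X_2+N_3 .$$
This model belongs to $\mathcal M$, and its only causal order is $1,2,3$. Its scores are
$$s_1=-x_1+(x_2-\sin x_1)\cos x_1,\qquad s_2=\sin x_1-x_2+\frac{x_3-\tanh x_2}{\cosh^2x_2},\qquad s_3=\tanh x_2-x_3 .$$
The first is an exponential polynomial. The other two have a pole at $x_2=i\pi/2$.

## 4. Theoretical Properties

Our main result determines which members of the family are consistent. We derive it from two theorems about the estimators, whose proofs are in the appendices.

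**Theorem 4.1.** *Let Assumption 3.1 hold.*

1. *If $0<q\le1$, then for every model in $\mathcal M$, $\mathrm{SCORE}_q$ returns a correct causal order w.h.p.*
2. *If $1<q\le2$, then in Example 3.3, $\mathrm{SCORE}_q$ places the root $X_1$ last w.h.p.*

No later pruning can correct the second outcome, because the order excludes the edge $1\to2$.

The positive part rests on mean-square convergence.

**Theorem 4.2.** *Let $p$ be positive and $C^2$, with $g_1,g_2\in L^2(p)$. For $m=1,2$,*
$$\|\hat g_m-g_m\|_n^2+\lambda\|\hat g_m\|_H^2\to0\quad\text{in probability}.$$

**Remark 4.3 (Earlier bounds).** Zhou et al. (2020) obtain rates for $m=1$ with $g_1\in H$ and $\eta_n\ge\sqrt n$. Functions in $H$ are bounded, while the score of a leaf is not. Theorem 4.2 covers that score, the second derivative, a constant ridge and a data-dependent bandwidth. Theorem A.1 gives its non-asymptotic form.

The negative part concerns densities with Gaussian tails.

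**Assumption 4.4.** The hypotheses of Theorem 4.2 hold, and
$$|\log(p(x)/\gamma(x))|+|\nabla\log p(x)|\le C(1+|x|).$$

This holds whenever the noises are standard normal and the mechanisms are bounded together with their first two derivatives. In particular, it holds in Example 3.3.

**Theorem 4.5.** *Let Assumption 4.4 hold and let $1<q\le2$. There is $\theta>0$, depending only on $q$, $d$ and $\mathcal K$, with the following properties.*

*(a) If $s_j$ is an exponential polynomial, then $V_j\to P|J_j-PJ_j|^q<\infty$ in probability.*

*(b) Suppose $s_j=u/w$ for exponential polynomials $u,w$, with $w\ge1$ on $\mathbb R^d$ and $w(z_0)=0\ne u(z_0)$ for some $z_0\in\mathbb C^d$. Then $V_j\ge(n/\eta_n)^\theta$ w.h.p.*

*(c) Suppose the kernel and the ridge $\eta$ depend neither on $n$ nor on the data. If $s_j$ does not extend to an entire function on $\mathbb C^d$, then*
$$\limsup_{n\to\infty}\ \Pr\big(V_j\ge(n/\eta)^\theta\big)=1 .$$

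*Proof outline for (b).* The ridge confines $\hat g_1$, up to a geometrically small tail, to Hermite degrees below a cutoff $M\asymp\log(1/\lambda)$. Suppose $\|\hat g_1\|_{n,2q}$ is moderate. Then $\hat g_1\sqrt\gamma$ has Gaussian decay, and an analytic continuation argument forces its expansion to end well before $M$. This leaves room to test (2) against an approximation of $w(\hat g_1-s_j)$. Since $w\ge1$, the error $\|\hat g_1-s_j\|_n$ must be polynomially small in $\lambda$. The pole rules this out.

**Remark 4.6 (Leaves).** With standard noise, a leaf has $s_j=F_j-x_j$, and its population statistic is zero. Under Assumption 4.4, part (c) applies to every leaf whose mechanism is not entire. This includes sigmoids, $\arctan$ and nonzero compactly supported functions.

*Proof of Theorem 4.1.* Let $q\le1$. By Theorem 4.2,
$$\|\hat J_j-J_j\|_{n,1}\le\|\hat g_2-g_2\|_n+\|\hat g_1-g_1\|_n\|\hat g_1+g_1\|_n\to0$$
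in probability. Subadditivity of $t\mapsto t^q$ and Jensen's inequality give
$$\big|V_j-P_n|J_j-PJ_j|^q\big|\le\big(\|\hat J_j-J_j\|_{n,1}+|P_n\hat J_j-PJ_j|\big)^q\to0 .$$
Thus $V_j\to P|J_j-PJ_j|^q$, which vanishes exactly for leaves by Lemma 2.1.

The same argument applies to every set of variables that contains the parents of its members, since such a set again follows a model in $\mathcal M$. There are finitely many such sets, and deleting a leaf from one gives another. A union bound proves part 1.

Now let $q>1$ in Example 3.3. By Theorem 4.5(a), $V_1$ has a finite limit. Apply Theorem 4.5(b) at $z_0=(0,i\pi/2,0)$, with $w=\cosh^3x_2$ for $s_2$ and $w=\cosh x_2$ for $s_3$. The numerators take the values $-i$ and $i$ at $z_0$. Hence $V_2,V_3\to\infty$ in probability, and $X_1$ is removed first. ∎

## 5. Conclusion

SCORE is inconsistent even though its population criterion is correct and both of its Stein estimators converge in mean square. The variance of $\hat J_j$ involves the fourth moment of the first-order estimate, and that moment can diverge. Replacing the variance by the mean absolute deviation restores consistency on all of $\mathcal M$.

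The divergence is asymptotic, and we do not estimate the sample size at which it becomes visible. Our results also do not cover ridges or bandwidths that tend to zero.

---

Appendix A proves Theorem 4.2, and Appendix B proves Theorem 4.5. Appendix C contains four auxiliary lemmas, whose proofs use none of the earlier results. All constants are uniform over $(\tau,h)\in\mathcal K$.

## A. Error Bounds

Let $h_-$ and $h_+$ be the smallest and largest bandwidths in $\mathcal K$. Let $H_\pm$, with norms $\|\cdot\|_\pm$, be the RKHSs of the kernels $k_\pm$ with $\tau=1$ and $h=h_\pm$. With $\mathcal F$ the Fourier transform,
$$\|f\|_H^2=c_d\,\tau^{-1}h^{-d}\int|\mathcal Ff(\omega)|^2e^{h^2|\omega|^2/2}\,d\omega .$$
Consequently $H_+\subset H\subset H_-$. By Fourier inversion and Cauchy–Schwarz, each $f\in H$ is entire and has bounded derivatives on $\mathbb R^d$. Moreover,
$$\|f\|_-\le C\|f\|_H,\qquad\|f\|_H\le C\|f\|_+,\qquad|f(x+iy)|\le C\|f\|_H\,e^{|y|^2/h^2}. \tag{3}$$

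Fix $m$ and write $g=g_m$, $\hat g=\hat g_m$. Let $\xi_x\in H_-$ represent the functional $v\mapsto Dv(x)-g(x)v(x)$, so that $\|\xi_x\|_-\le C+|g(x)|$. Since $p$, $\partial_jp$ and $\partial_j^2p$ are integrable, integration by parts gives $\mathbb E\xi_X=0$. With $\bar\xi=\frac1n\sum_i\xi_{X^i}$,
$$R_n(v)=\langle\bar\xi,v\rangle_-,\qquad\mathbb E\|\bar\xi\|_-^2\le C/n\le C\lambda . \tag{4}$$
Define operators on $H_-$ by $\langle u,Lv\rangle_-=P(uv)$ and $\langle u,\hat Lv\rangle_-=P_n(uv)$. Put
$$\mathcal A(\lambda)=\min_{u\in H_+}\big\{P(u-g)^2+\lambda\|u\|_+^2\big\},\qquad\mathcal B(t)=\mathbb E\langle\xi_X,t(L+t)^{-1}\xi_X\rangle_- .$$

**Theorem A.1.** *Under the hypotheses of Theorem 4.2, let $t\ge\lambda$ and $0<\delta<1$. With probability at least $1-\delta-4/(nt^2)$, simultaneously for all $(\tau,h)\in\mathcal K$,*
$$\|\hat g-g\|_n^2+\lambda\|\hat g\|_H^2\le\frac C\delta\Big(\mathcal A(\lambda)+\frac{\mathcal B(t)}{\eta_n}\Big).$$

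*Proof.* Define
$$\|v\|_E^2=\|v\|_n^2+\lambda\|v\|_H^2,\qquad\Delta=\sup_{0\ne v\in H}\frac{|R_n(v)|}{\|v\|_E}.$$
For $u\in H$ and $v=\hat g-u$, equation (2) gives $\|v\|_E^2=R_n(v)+P_n((g-u)v)-\lambda\langle u,v\rangle_H$. Therefore
$$\|\hat g-u\|_E\le\Delta+\|g-u\|_n+\sqrt\lambda\,\|u\|_H . \tag{5}$$
By (3) and (4), $\Delta^2\le C\langle\bar\xi,(\hat L+\lambda)^{-1}\bar\xi\rangle_-$.

Since $\mathbb E\|\hat L-L\|_{\rm HS}^2\le1/n$, we have $\|\hat L-L\|\le t/2$ with probability at least $1-4/(nt^2)$. On this event,
$$\lambda(\hat L+\lambda)^{-1}\preceq t(\hat L+t)^{-1}\preceq2t(L+t)^{-1}.$$
Take $u$ to be the minimizer in $\mathcal A(\lambda)$. By (5), the quantity in the theorem is at most
$$C\big(\lambda^{-1}\langle\bar\xi,t(L+t)^{-1}\bar\xi\rangle_-+\|g-u\|_n^2+\lambda\|u\|_+^2\big).$$
This variable does not depend on $(\tau,h)$, and its mean is $C(\mathcal B(t)/\eta_n+\mathcal A(\lambda))$. Markov's inequality completes the proof. ∎

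*Proof of Theorem 4.2.* If $f\in L^2(p)$ is orthogonal to $H_+$, then a Gaussian convolution of the integrable function $fp$ vanishes, so $f=0$. Thus $H_+$ is dense in $L^2(p)$, and $\mathcal A(\lambda)\to0$.

Since $p>0$, the operator $L$ is injective. Hence $t(L+t)^{-1}\to0$ strongly as $t\to0$, and $\mathcal B(t)\to0$ by dominated convergence. Apply Theorem A.1 with $t=\max(\lambda,n^{-1/4})$. ∎

## B. Higher Moments

In this appendix and the next, Assumption 4.4 holds and $n$ is large. We write $\hat g=\hat g_1$ and $s=s_j$, and set
$$\ell=\log(1/\lambda),\qquad R^2=2\ell-\ell^{3/4},\qquad\mathbb B=\{x\in\mathbb R^d:|x|\le10\sqrt\ell\}.$$
The notation $A\lessapprox B$ means $A\le\lambda^{-\epsilon_n}B$ for a deterministic sequence $\epsilon_n\to0$. This sequence is independent of the sample, the kernel and any test function. For example, powers of $\ell$, $e^{C\sqrt\ell}$ and $e^{\ell^{3/4}}$ are all $\lessapprox1$. By Markov's inequality, a nonnegative variable with mean $\lessapprox B$ is $\lessapprox B$ w.h.p.

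### B.1. Hermite Coordinates

Let $\psi_\alpha$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite functions. We use three standard facts (Indritz, 1961; Thangavelu, 1993). First, $|\psi_\alpha|\le1$. Second, in one variable,
$$x\psi_m=\sqrt{\tfrac m2}\,\psi_{m-1}+\sqrt{\tfrac{m+1}2}\,\psi_{m+1},\qquad\psi_m'=\sqrt{\tfrac m2}\,\psi_{m-1}-\sqrt{\tfrac{m+1}2}\,\psi_{m+1}.$$
Third, Mehler's formula holds for complex $|\zeta|<1$:
$$\sum_\alpha\zeta^{|\alpha|}\psi_\alpha(x)\psi_\alpha(y)=\mathsf M_\zeta(x,y):=\big(\pi(1-\zeta^2)\big)^{-d/2}\exp\Big(\frac{4\zeta\,x\cdot y-(1+\zeta^2)(|x|^2+|y|^2)}{2(1-\zeta^2)}\Big).$$

Define $\rho\in(0,1)$ by $\rho/(1-\rho)^2=h^{-2}$, and put
$$\beta^2=\frac{1+\rho}{2(1-\rho)},\qquad\varphi_\alpha(x)=\frac{\beta^{d/2}\psi_\alpha(\beta x)}{\sqrt{\gamma(x)}},\qquad\mu_\alpha=\tau(1-\rho)^d\rho^{|\alpha|}.$$
The $\varphi_\alpha$ form an orthonormal basis of $L^2(\gamma)$. Mehler's formula at $\zeta=\rho$ gives the known expansion $k(x,y)=\sum_\alpha\mu_\alpha\varphi_\alpha(x)\varphi_\alpha(y)$ (Zhu et al., 1998). So $f=\sum_\alpha f_\alpha\varphi_\alpha$ has $\|f\|_H^2=\sum_\alpha f_\alpha^2/\mu_\alpha$.

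Put $a=\log(1/\rho)$ and $M=\ell/a$, so that $\rho^M=\lambda$. The inequality $\log(1/\rho)>2(1-\rho)/(1+\rho)$ says that
$$a\beta^2>1. \tag{6}$$
Let $\mathcal V_m=\operatorname{span}\{\varphi_\alpha:|\alpha|\le m\}$. For $f\in\mathcal V_m$,
$$\|f\|_H\le Ce^{am/2}\|f\|_\gamma,\qquad x_if\in\mathcal V_{m+1},\qquad\|x_if\|_\gamma\le C\sqrt{m+1}\,\|f\|_\gamma . \tag{7}$$
For $f\in H$, define
$$[f]_t^2=\|f\|_\gamma^2+t\|f\|_H^2,\qquad[f]=[f]_\lambda,\qquad G_f(\zeta)=\sum_\alpha f_\alpha^2\,\zeta^{|\alpha|}.$$
The function $G_f$ is holomorphic in $|\zeta|<e^a$. For $1\le|\zeta|\le e^a$ we have $|\zeta|^{|\alpha|-M}\le1+\lambda\rho^{-|\alpha|}$, and hence
$$|G_f(\zeta)|\le C[f]^2|\zeta|^M. \tag{8}$$

**Lemma B.1.** *Every $f\in H$ satisfies $|f|\sqrt\gamma\lessapprox[f]$ on $\mathbb R^d$. For $|x|\ge R$, it also satisfies $|f(x)|\sqrt{\gamma(x)}\le C[f]e^{-c|x|^2}$.*

*Proof.* For $0<t\le a$, Cauchy–Schwarz, (8) and Mehler's formula give
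$$f(x)^2\gamma(x)\le\beta^dG_f(e^t)\,\mathsf M_{e^{-t}}(\beta x,\beta x)\le C[f]^2\,t^{-d/2}\exp\big(tM-\beta^2|x|^2\tanh(t/2)\big).$$
The choice $t=1/M$ proves the first claim.

By (6) and compactness, there are small constants $t,\delta>0$ with $\beta^2\tanh(t/2)\ge(1+2\delta)t/(2a)$. For $|x|\ge R$ and large $n$, we have $tM\le(1+\delta)t|x|^2/(2a)$. The exponent is then at most $-\delta t|x|^2/(2a)$. ∎

### B.2. Localized Functions Stop Short of the Cutoff

The next lemma is the main step.

**Lemma B.2.** *For each $c_0>0$ there is $\theta\in(0,1/8]$ with the following property. Suppose $f\in H$ satisfies*
$$[f]\le B,\qquad|f(x)|\sqrt{\gamma(x)}\le Be^{-c_0|x|^2}\quad\text{on }\mathbb R^d .$$
*Then the $L^2(\gamma)$-projection $f^\flat$ of $f$ onto $\mathcal V_{(1-4\theta)M}$ satisfies $\sup|f-f^\flat|\sqrt\gamma\lessapprox B\lambda^\theta$.*

*Proof.* For $|\zeta|<1$,
$$G_f(\zeta)=\beta^d\iint(f\sqrt\gamma)(x)\,(f\sqrt\gamma)(y)\,\mathsf M_\zeta(\beta x,\beta y)\,dx\,dy .$$
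At $\zeta=i$, the exponent of $\mathsf M_\zeta(\beta x,\beta y)$ is a purely imaginary quadratic form. Its coefficients are continuous in $\zeta$. So we can fix $\varepsilon>0$ with $1+4\varepsilon<e^a$ such that its real part is at most $\frac{c_0}2(|x|^2+|y|^2)$ whenever $|\zeta-i|<4\varepsilon$.

On this disc the integral is holomorphic and bounded by $CB^2$. By the identity theorem it equals $G_f$ on the whole disc, including the part outside the unit circle.

For a large enough $C$, consider the subharmonic function
$$U(\zeta)=\log\frac{|G_f(\zeta)|}{CB^2}-M\log|\zeta|$$
on the annulus $1<|\zeta|<1+4\varepsilon$. By (8), $U\le0$. On the closed disc $|\zeta-(1+2\varepsilon)i|\le\varepsilon$, the preceding bound gives $U\le-M\log(1+\varepsilon)$.

Let $e^t=1+2\varepsilon$. The annulus with this disc removed is connected, so the disc's boundary has positive harmonic measure from the real point $e^t$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $U(e^t)\le-\omega M$, where $\omega>0$ depends only on $\varepsilon$. That is,
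$$\sum_\alpha f_\alpha^2e^{t|\alpha|}\le CB^2e^{(t-\omega)M}.$$
Put $m_0=(1-4\theta)M$. Using $|\psi_\alpha|\le1$ and Cauchy–Schwarz,
$$\sup|f-f^\flat|\sqrt\gamma\le CBe^{(t-\omega)M/2}\Big(\sum_{|\alpha|>m_0}e^{-t|\alpha|}\Big)^{1/2}\lessapprox Be^{(4\theta t-\omega)M/2}.$$
Choose $\theta\le1/8$ so that $6\theta a\le\omega$ throughout $\mathcal K$. Since $t\le a$, the last expression is at most $Be^{-\theta aM}=B\lambda^\theta$. ∎

We now apply this to the estimator.

**Lemma B.3.** *Fix $r>2$. There is $\theta\in(0,1/8]$ such that the following hold w.h.p.*

1. *$\|\hat g\|_H\le\lambda^{-1/2}$, and $|P_n((\hat g-s)v)|\lessapprox\sqrt\lambda\,\|v\|_H$ for all $v\in H$.*
2. *$\|v\|_n\lessapprox[v]\lessapprox\|v\|_E$ for all $v\in H$.*
3. *If $\|\hat g\|_{n,r}\le\lambda^{-\theta/2}$, there is $f\in\mathcal V_{(1-4\theta)M}$ with $\|f\|_\gamma\lessapprox1$ and $\sup|\hat g-f|\sqrt\gamma\lessapprox\lambda^{\theta/2}$.*

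*Proof.* Part 1 follows from Theorem 4.2 and (2)–(4).

The first inequality of part 2 follows from Lemmas B.1 and C.2, after normalizing $[v]=1$. For the second, Lemma C.1 and (3) give
$$|v(x)|\lessapprox\gamma(x)^{-1/2}\|v\|_n+\lambda\|v\|_H\qquad(|x|\le R).$$
Square this and integrate against $\gamma$ over the ball, whose volume is $\lessapprox1$. Outside the ball, use $|v|\le C\|v\|_H$ and $\int_{|x|>R}\gamma\lessapprox\lambda$.

For part 3, Theorem 4.2 and part 2 give $[\hat g]\lessapprox1$. Lemma C.1 with exponent $r$ gives
$$|\hat g(x)|\sqrt{\gamma(x)}\lessapprox(1+\|\hat g\|_{n,r})\,\gamma(x)^{1/2-1/r}\qquad(|x|\le R).$$
For $|x|\ge R$, Lemma B.1 gives Gaussian decay. So Lemma B.2 applies with $B\lessapprox1+\|\hat g\|_{n,r}$ and with $c_0>0$ depending only on $r$ and $\mathcal K$. Take its $\theta$, and let $f=\hat g^\flat$. ∎

### B.3. Proof of Theorem 4.5

Take $r=2q$ and $\theta$ from Lemma B.3. By the triangle inequality and Theorem 4.2, w.h.p.
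$$V_j^{1/q}\ge\|\hat g\|_{n,r}^2-\|\hat g\|_n^2-2\|\hat g_2\|_n\ge\|\hat g\|_{n,r}^2-C .$$
Since $q>1$, it suffices to prove (b) and (c) for the event $\|\hat g\|_{n,r}>\lambda^{-\theta/2}$.

**Part (a).** In this part, $\varphi_\alpha$ and $\mu_\alpha$ refer to the deterministic kernel $k_-$. Let $\nu_\alpha=\mu_\alpha/(\mu_\alpha+\lambda)$. Since $\sum_\alpha v_\alpha^2/\nu_\alpha=\|v\|_\gamma^2+\lambda\|v\|_-^2$, Cauchy–Schwarz and (3) give
$$R_n(v)^2\le C[v]^2\sum_\alpha\nu_\alpha R_n(\varphi_\alpha)^2 .$$
The last sum has mean $PW/n$, where $W=\sum_\alpha\nu_\alpha(\partial_j\varphi_\alpha+s\varphi_\alpha)^2$.

The bounds on $\psi_\alpha$ and its derivative, together with $\sum_\alpha\nu_\alpha(1+|\alpha|)\le C\ell^{d+1}$, give $W\lessapprox1/\gamma$ on $\mathbb B$. Everywhere,
$$W(x)\le\|\xi_x\|_-^2/\lambda\le C(1+|x|)^2/\lambda .$$
Hence $PW\lessapprox1$ by Lemma C.2. Lemma B.3(2) now yields $\Delta\lessapprox n^{-1/2}\lessapprox\sqrt\lambda$ w.h.p.

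Let $\tilde s$ approximate $s$ as in Lemma C.3. By Lemma C.2, $\|s-\tilde s\|_{n,4}\lessapprox\lambda$ w.h.p. Then (5) gives $\|\hat g-\tilde s\|_E\lessapprox\sqrt\lambda$, so
$$\|\hat g-\tilde s\|_n\lessapprox\sqrt\lambda,\qquad\sup|\hat g-\tilde s|\le C\|\hat g-\tilde s\|_H\lessapprox1 .$$
It follows that $\|\hat g-s\|_{n,4}\lessapprox\lambda^{1/4}$. With Theorem 4.2 for $m=2$, this gives $\|\hat J_j-J_j\|_n\to0$ in probability, which proves (a).

**Part (b).** Work on the events of Lemmas B.3, C.1 and C.2. Suppose that $\|\hat g\|_{n,r}\le\lambda^{-\theta/2}$, and take $f$ from Lemma B.3(3). We derive a contradiction for large $n$.

*Step 1: a test function of small norm.* The Taylor coefficients of the exponential polynomial $w$ at the origin satisfy $\sum_{|\alpha|=m}|w_\alpha|\le C^{m+1}/m!$. Let $\tilde w$ be its Taylor polynomial of degree $\lfloor2\theta M\rfloor$. Then $|w|,|\tilde w|\le Ce^{C|x|}$, and
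$$\sup_{\mathbb B}|w-\tilde w|\le C\sum_{m>2\theta M}\frac{(C\sqrt\ell)^m}{m!}\le\lambda .$$
By (7), $\tilde wf\in\mathcal V_{(1-2\theta)M}$ and
$$\|\tilde wf\|_\gamma\le C\sum_m\frac{(C\sqrt M)^m}{m!}\,\|f\|_\gamma\lessapprox1 .$$
Let $\tilde u$ approximate $u$ as in Lemma C.3, and put $v=\tilde wf-\tilde u$. Another use of (7) gives $\|v\|_H\lessapprox\lambda^{-1/2+\theta}$.

*Step 2: the residual is polynomially small.* Let $\mathsf e=\hat g-s$. Since $ws=u$,
$$w\mathsf e-v=w(\hat g-f)+(w-\tilde w)f+(\tilde u-u).$$
On $\mathbb B$, the modulus of this function times $\sqrt\gamma$ is $\lessapprox\lambda^{\theta/2}$. On $\mathbb R^d$, its modulus is at most $\lambda^{-2}e^{C|x|}$. Lemma C.2 gives $\|w\mathsf e-v\|_n\lessapprox\lambda^{\theta/2}$. Using $w\ge1$ and Lemma B.3(1),
$$\|\mathsf e\|_n^2\le P_n(w\mathsf e^2)\le|P_n(\mathsf ev)|+\|\mathsf e\|_n\|w\mathsf e-v\|_n\lessapprox\lambda^\theta+\lambda^{\theta/2}\|\mathsf e\|_n .$$
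Thus $\|\mathsf e\|_n\lessapprox\lambda^{\theta/2}$.

*Step 3: the pole.* The function $\Phi=w\hat g-u$ is entire. By (3), $|\Phi|\lessapprox\lambda^{-1/2}$ on each bounded subset of $\mathbb C^d$. On $\mathbb R^d$ it equals $w\mathsf e$, so Lemma C.1 gives $|\Phi|\lessapprox\lambda^{\theta/2}$ on each bounded real set. By Lemma C.4, $|\Phi(z_0)|\le\lambda^{\theta/4}$ for large $n$. But $\Phi(z_0)=-u(z_0)$ is a nonzero constant. This proves (b).

**Part (c).** Suppose that $\Pr(\|\hat g\|_{n,r}\le\lambda^{-\theta/2})$ is bounded away from zero for all large $n$. We show that $s$ is entire.

The kernel is now deterministic. Put
$$t=\lambda^{1-4\theta},\qquad\nu_\alpha=\frac{\mu_\alpha}{\mu_\alpha+t},\qquad W=\sum_\alpha\nu_\alpha\varphi_\alpha^2 .$$
As in part (a), $W\le C/t$ and $PW\lessapprox1$. Consider the sums
$$\sum_{\alpha,\alpha'}\nu_\alpha\nu_{\alpha'}\big((P_n-P)(\varphi_\alpha\varphi_{\alpha'})\big)^2,\qquad\sum_\alpha\nu_\alpha\big((P_n-P)(s\varphi_\alpha)\big)^2 .$$
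Their means are at most $P(W^2)/n$ and $P(s^2W)/n$. Both are $\lessapprox1/(nt)\lessapprox\lambda^{4\theta}$. By Cauchy–Schwarz, w.h.p.
$$|(P_n-P)((f-s)v)|\lessapprox\lambda^{2\theta}(1+[f]_t)[v]_t\qquad\text{for all }f,v\in H. \tag{9}$$

For every large $n$, choose one sample for which $\|\hat g\|_{n,r}\le\lambda^{-\theta/2}$ and for which (9) and Lemmas B.3 and C.2 hold. Let $f_n$ be the function from Lemma B.3(3). Then $[f_n]_t\lessapprox1$ by (7), and $\|\hat g-f_n\|_n\lessapprox\lambda^{\theta/2}$ by Lemma C.2. Parts 1 and 2 of Lemma B.3 give
$$|P_n((f_n-s)v)|\lessapprox\sqrt\lambda\,\|v\|_H+\lambda^{\theta/2}[v]\lessapprox\lambda^{\theta/2}[v]_t .$$
Combining this with (9), the deterministic functions $f_n$ satisfy
$$|P((f_n-s)v)|\lessapprox\lambda^{\theta/2}[v]_t\qquad\text{for all }v\in H. \tag{10}$$

Apply (10) at $n$ and at $2n$ to $v=\Phi_n:=f_{2n}-f_n$, and subtract. The two values of $\lambda$ differ by a factor of two, so $P\Phi_n^2\lessapprox\lambda^{\theta/2}$. Hence $f_{2^l}$ converges in $L^2(p)$ as $l\to\infty$. By (10) with $v$ fixed, and the density of $H$ in $L^2(p)$, the limit is $s$.

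By (3), $|\Phi_n|\lessapprox\lambda^{-1/2}$ on bounded complex sets. The population form of Lemma C.1 gives $|\Phi_n|\lessapprox\lambda^{\theta/4}$ on bounded real sets. By Lemma C.4, $|\Phi_n|\le(\eta/n)^{\theta/8}$ on each bounded complex set for large $n$. Thus $f_{2^l}$ converges locally uniformly on $\mathbb C^d$, and its limit is an entire extension of $s$. ∎

## C. Technical Results

We keep the notation of Appendix B. Partition $\mathbb R^d$ into unit cubes, and let $Q(x)$ be the cube containing $x$.

**Lemma C.1.** *Fix $r\ge2$. W.h.p., for every entire $\Phi$ that is real on $\mathbb R^d$ and every real $x$ with $|x|\le R$,*
$$|\Phi(x)|\lessapprox\gamma(x)^{-1/r}\|\Phi\mathbf 1_{Q(x)}\|_{n,r}+\lambda\Lambda,\qquad\Lambda=\sup_{z\in\mathbb C^d,\ |z-x|\le2\sqrt d}|\Phi(z)| .$$
*The same bound holds deterministically with the norm of $L^r(p)$.*

*Proof.* Divide each unit cube that meets $\{|x|\le R\}$ into cells of side $1/\lceil\ell^3\rceil$. For $|x|\le R$ and a cell $I\subset Q(x)$, Assumption 4.4 gives $P(I)\ge e^{-C\sqrt\ell}\gamma(x)$. Since $\gamma(x)\ge c\lambda e^{\ell^{3/4}/2}$ and $n\lambda\ge\eta_0$, we have $nP(I)\ge e^{\ell^{3/4}/4}$ for large $n$. There are $O(\ell^{4d})$ cells. By the Chernoff bound, w.h.p. all of them satisfy $P_n(I)\ge P(I)/2$.

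Let $T$ be the Taylor polynomial of $\Phi$ at $x$ of degree $m=\lceil2\ell\rceil$. Cauchy's estimates along complex lines give $|\Phi-T|\le2^{-m}\Lambda\le\lambda\Lambda$ on $Q(x)$. Markov's inequality for polynomials gives $|\partial_iT|\le2m^2\sup_{Q(x)}|T|$ on that cube.

Choose a cell $I$ whose closure contains a maximizer of $|T|$ over the closed cube. Since $m^2/\ell^3\to0$, we have $|T|\ge\frac12\sup_{Q(x)}|T|\ge\frac12|\Phi(x)|$ throughout $I$. Thus $|\Phi|\ge\frac12|\Phi(x)|-\lambda\Lambda$ on $I$, and
$$|\Phi(x)|\le2P_n(I)^{-1/r}\|\Phi\mathbf 1_{Q(x)}\|_{n,r}+2\lambda\Lambda .$$
The same argument works with $P$ in place of $P_n$. ∎

**Lemma C.2.** *Fix $A>0$. Then $P(\mathbf 1_{\mathbb B}/\gamma)\lessapprox1$ and $P(e^{A|x|}\mathbf 1_{\mathbb B^c})\lessapprox\lambda^{50}$. W.h.p.,*
$$P_n(\mathbf 1_{\mathbb B}/\gamma)\lessapprox1,\qquad P_n(e^{A|x|}\mathbf 1_{\mathbb B^c})\le\lambda^{10}.$$
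*On this event, every function with $|\Phi(x)|\le\lambda^{-2}e^{A|x|/2}$ satisfies $\|\Phi\|_n\lessapprox\sup_{\mathbb B}|\Phi|\sqrt\gamma+\lambda$.*

*Proof.* The population bounds follow by integrating $p\le\gamma\,e^{C(1+|x|)}$. Markov's inequality gives the empirical bounds. Finally,
$$P_n\Phi^2\le\sup_{\mathbb B}(\Phi^2\gamma)\,P_n(\mathbf 1_{\mathbb B}/\gamma)+\lambda^{-4}P_n(e^{A|x|}\mathbf 1_{\mathbb B^c}).\qquad∎$$

**Lemma C.3.** *For each exponential polynomial $u$ there is $\tilde u\in H_+$ with $\|\tilde u\|_+\lessapprox1$ and $\sup_{\mathbb B}|u-\tilde u|\le\lambda$.*

*Proof.* Gaussian convolution sends $x^\alpha e^{\omega\cdot x}$ to a nonzero multiple of itself, plus terms with the same $\omega$ and lower degree. It is therefore a bijection on exponential polynomials. So $u=\int k_+(\cdot,y)u^\circ(y)\,dy$ for a real function with $|u^\circ(y)|\le Ce^{C|y|}$.

Define $\tilde u$ by restricting this integral to $|y|\le A\sqrt\ell$, with $A\ge20$. Then $\|\tilde u\|_+\le\int_{|y|\le A\sqrt\ell}|u^\circ|\lessapprox1$. For $x\in\mathbb B$ and $|y|>A\sqrt\ell$ we have $|x-y|\ge|y|/2$. Hence, if $A$ is large enough,
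$$|u(x)-\tilde u(x)|\le C\int_{|y|>A\sqrt\ell}e^{-|y|^2/(8h_+^2)+C|y|}\,dy\le\lambda .\qquad∎$$

**Lemma C.4.** *Fix $\kappa>0$, and let $\Phi_n$ be entire. Suppose $|\Phi_n|\lessapprox\lambda^{-1/2}$ on each bounded subset of $\mathbb C^d$, and $|\Phi_n|\lessapprox\lambda^\kappa$ on each bounded subset of $\mathbb R^d$. Then, on each bounded subset of $\mathbb C^d$, $|\Phi_n|\le\lambda^{\kappa/2}$ for large $n$.*

*Proof.* For $z=x+iy$ in the given set, consider $\zeta\mapsto\Phi_n(x+\zeta y)$ on the upper half-disc of radius $T>1$. The harmonic measure $\omega_T$ of the semicircle, seen from $i$, tends to zero as $T\to\infty$. The two-constants theorem gives, uniformly in $z$,
$$|\Phi_n(z)|\lessapprox\lambda^{(1-\omega_T)\kappa-\omega_T/2}.$$
Fix $T$ so large that the exponent exceeds $\kappa/2$. ∎
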